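\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{exm}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ball}{\bar B_2^p}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\trace}{trace}

\title{Structured Stochastic Linear Bandits:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stochastic linear bandit, a learner repeatedly picks a vector from a decision set and pays its inner product with an unknown parameter, plus noise. Johnson, Sivakumar and Banerjee (2016) stated regret bounds, in terms of Gaussian width, for parameters whose structure is described by an arbitrary norm. We show that their algorithm has linear regret, so their theorems cannot be proved as printed. We then give a short proof of the same bounds, under the same assumptions, for an elimination algorithm. The proof rests on one observation: any finite set of parameters, viewed from its point of largest norm, lies in the descent cone at that point. Sudakov's inequality then gives a small net of the structured parameters, and it suffices to play the best responses to this net. No restricted eigenvalue condition or generic chaining is needed.
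\end{abstract}

\section{Introduction}

A stochastic linear bandit~\cite{dhk,aps11} is played for $T$ rounds on a known decision set $\cX\subset\R^p$. In round $t$ the learner picks $x_t\in\cX$ and sees only the loss $\ip{x_t}{\theta^*}+\eta_t$, where $\theta^*$ is unknown and $\eta_t$ is noise. If $x^*$ minimizes $\ip{x}{\theta^*}$ over $\cX$, the learner's (pseudo) regret is
\begin{equation}\label{eq:regret}
R_T=\sum_{t=1}^T r_t,\qquad r_t=\ip{x_t-x^*}{\theta^*}.
\end{equation}

Regret $\widetilde O(p\sqrt T)$ is achievable in general, and $\widetilde O(\sqrt{spT})$ when $\theta^*$ is $s$-sparse. Johnson, Sivakumar and Banerjee~\cite{jsb} proposed a common generalization in which the structure of $\theta^*$ is described by any norm $R(\cdot)$. Their main result \cite[Theorems 1 and 2]{jsb} asserts the high-probability bounds
\begin{align}
R_T&=O\Big(\psi(E_r)\big(w(\Omega_R)+\sqrt{\gamma^2+\log T}\big)\sqrt{pT\log T}\Big),\label{eq:jsb1}\\
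R_T&=O\Big(\psi^2(E_r)\big(w(\Omega_R)+\sqrt{\gamma^2+\log T}\big)^2\,p\log T/\Delta\Big).\label{eq:jsb2}
\end{align}
Here $\psi(E_r)$ is a norm compatibility constant, $w(\Omega_R)$ is the Gaussian width of the unit ball of $R$, $\gamma$ sets the confidence level, and $\Delta$ is the gap.

\medskip\noindent\textbf{Overview of Results.}
As statements about the algorithm of~\cite{jsb}, both bounds are false. That algorithm perturbs its decisions at a scale which never shrinks, and its regret is linear whenever the origin is interior to $\cX$ (Theorem~\ref{th:linear}). We therefore do not prove the printed statements. We prove them with the algorithm replaced: Theorems~\ref{th:indep} and~\ref{th:dep} establish \eqref{eq:jsb1} and \eqref{eq:jsb2} for every norm and every decision set allowed in~\cite{jsb}. They use no extra assumption or prior knowledge and lose no logarithmic factor, and their constants do not depend on $\cX$.

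The proof has two parts. First, the unit vectors whose descent cone has width at most $W$ admit a $T^{-1/2}$-net with $T^{O(W^2)}$ points, and $\theta^*$ is such a vector for $W=\psi(E_r)w(\Omega_R)$. Second, elimination among the best responses to the net gives $r_t=O\big((W\sqrt{\log T}+\gamma)\sqrt{p/t}\big)$ in every round. Summing this one inequality gives both theorems. The only probabilistic tools are the inequalities of Sudakov and Azuma--Hoeffding.

\subsection{Previous Works}

Optimistic algorithms for unstructured linear bandits were analyzed in~\cite{dhk,aps11}. Phased elimination is an alternative when the decision set is fixed. We follow the form of it due to Valko et al.~\cite{valko}, with doubling phases and ridge regression, and take the use of optimal designs from \cite[Chapter 22]{ls}. Wang~\cite{wang} recently showed that phased elimination attains expected regret $O(p\sqrt T)$ in the unstructured case. Our Lemma~\ref{lem:design} is a regularized form of a known exchange argument for exact designs~\cite{fedorov,madan}.

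Sparse parameters were treated in~\cite{aps12}, and low-rank parameters, through a net of low-rank matrices, in~\cite{lmt}. The closest work is that of Hanna, Yang and Fragouli~\cite{hyf}. They run elimination on the best responses to a net of the parameter set, and obtain regret $O(\sqrt{spT\log T})$ from an explicit net of sparse vectors. We use their reduction. For general norms, Sivakumar, Wu and Banerjee~\cite{swb} obtain Gaussian width bounds in a different model, where the contexts receive Gaussian perturbations.

Widths of descent cones are a standard measure of structure~\cite{crpw}. It is also known that the width of the set of \emph{all} normalized differences of a set controls its doubling dimension; see Indyk and Naor~\cite{in} and Lotz~\cite[Section 5]{lotz}. Our addition is that, by centering at the point of largest norm, the width of a single descent cone suffices. This gives a net for every norm at once. We are not aware of an earlier valid proof of \eqref{eq:jsb1} or \eqref{eq:jsb2} for general norms, or of an earlier account of the error in~\cite{jsb}.

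Section~\ref{sec:background} introduces the geometric quantities, and Section~\ref{sec:setting} the model and the algorithm. Section~\ref{sec:results} states the regret bounds. Section~\ref{sec:analysis} derives them from two results that are proved in the appendix, and Section~\ref{sec:conc} concludes.

\section{Background: High-Dimensional Structure}\label{sec:background}

Write $\ball$ and $S^{p-1}$ for the closed Euclidean unit ball and the unit sphere. The Gaussian width of a bounded set $A\subset\R^p$ is $w(A)=\E\sup_{u\in A}\ip{g}{u}$, where $g\sim N(0,I)$. For a norm $R$, let $\Omega_R=\{u:R(u)\le1\}$ and $\phi(\Omega_R)=\sup_{u\in\Omega_R}\|u\|_2$. The restricted error set of $\theta^*$ and its compatibility constant~\cite{bcfs} are\footnote{In~\cite{jsb} this set is written $E_{r,t}$ or $E_{r,\max}$. The index $t$ enters the defining inequality only through the name of the free variable, so these sets all equal $E_r$.}
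\[
E_r=\Big\{u\in\R^p: R(\theta^*+u)\le R(\theta^*)+\tfrac12R(u)\Big\},\qquad
\psi(E_r)=\sup_{u\in E_r\setminus\{0\}}\frac{R(u)}{\|u\|_2}.
\]
We work instead with the descent cone of $R$ at $\theta$, cut off at the unit ball:
\[
K(\theta)=\big\{u\in\ball: R(\theta+\tau u)\le R(\theta)\text{ for some }\tau>0\big\}.
\]

\begin{lemm}\label{lem:width}
If $\|\theta^*\|_2=1$, then $(2\pi)^{-1/2}\le w(K(\theta^*))\le\psi(E_r)w(\Omega_R)$ and $\psi(E_r)\phi(\Omega_R)\ge1$.
\end{lemm}
\begin{proof}
If $u\in K(\theta^*)$, then $\tau u\in E_r$ for some $\tau>0$, so $R(u)\le\psi(E_r)\|u\|_2\le\psi(E_r)$. Hence
\[
\{0,-\theta^*\}\subseteq K(\theta^*)\subseteq\psi(E_r)\,\Omega_R.
\]
Taking widths gives the first claim, and taking the largest Euclidean norm gives the second.
\end{proof}

\section{Structured Bandits: Problem and Algorithm}\label{sec:setting}

\subsection{Problem Setting}

The learner chooses $x_t\in\cX$ from its past observations and then observes $\ip{x_t}{\theta^*}+\eta_t$. We seek high-probability bounds on the regret \eqref{eq:regret}. The following assumptions cover the setting of~\cite{jsb}.

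\subsection{Assumptions and Definitions}

\begin{asmp}
The set $\cX\subseteq\ball$ is compact and convex, with non-empty interior.
\end{asmp}

\begin{asmp}\label{as:noise}
For a known $B>0$ and all $\lambda\in\R$, $\E[e^{\lambda\eta_t}\mid F_{t-1}]\le e^{\lambda^2B^2/2}$, where $F_{t-1}$ is generated by $x_1,\dots,x_t,\eta_1,\dots,\eta_{t-1}$. This includes martingale differences with $|\eta_t|\le B$.
\end{asmp}

\begin{asmp}
The parameter satisfies $\|\theta^*\|_2=1$. The learner knows $R$ and a number $W\ge w(K(\theta^*))$. The learner of~\cite{jsb} is given $\psi(E_r)$, so by Lemma~\ref{lem:width} it may take $W=\psi(E_r)w(\Omega_R)$.
\end{asmp}

\begin{asmp}
The learner knows the horizon $T\ge2$.
\end{asmp}

\begin{defn}
The set of structured parameters is $\Theta_W=\{\theta\in S^{p-1}:w(K(\theta))\le W\}$. It is known to the learner and contains $\theta^*$. A $\delta$-net of $\Theta_W$ is a subset that comes within Euclidean distance $\delta$ of every point of $\Theta_W$.
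\end{defn}

\begin{defn}
For each $\theta$, fix an extreme point $x(\theta)$ of $\cX$ that minimizes $\ip{x}{\theta}$ over $\cX$. We call it the best response to $\theta$.
\end{defn}

\begin{defn}
The gap $\Delta$ is the infimum of $\ip{x-x^*}{\theta^*}$ over the non-optimal extreme points $x$ of $\cX$.
\end{defn}

\subsection{Algorithm}

Algorithm~\ref{alg} maintains a finite set of candidate decisions and shrinks it in phases of doubling length. It breaks ties by a fixed rule, and it stops after round $T$ even if a phase is unfinished.

\begin{algorithm}[ht]
\caption{Structured Elimination}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\cX$, $R$, $W$, $B$, $T$, $\gamma$
\STATE Let $\cN$ be a smallest $T^{-1/2}$-net of $\Theta_W$, and let $\cA_1=\{x(\theta):\theta\in\cN\}$
\STATE Set $L=\gamma^2+\log(2T|\cN|)$ and $\beta=1+B\sqrt{2L}$
\FOR{$k=1,2,\dots$}
\STATE Set $n_k=2^kp$ and $\varepsilon_k=\beta\sqrt{2p/n_k}$
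\STATE Choose $z_1,\dots,z_{n_k}\in\cA_k$, repetitions allowed, to maximize $\det D_k$, where $D_k=I+\sum_i z_iz_i^\top$
\STATE Play $z_1,\dots,z_{n_k}$, observe the losses $y_1,\dots,y_{n_k}$, and set $\hat\theta_k=D_k^{-1}\sum_i y_iz_i$
\STATE Set $\cA_{k+1}=\{x\in\cA_k:\ip{x-x'}{\hat\theta_k}\le2\varepsilon_k\text{ for all }x'\in\cA_k\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Discussion}

\textbf{Lines 2 and 3.} The structure is used only here. The net is finite by Theorem~\ref{th:net} below. It can be exponentially large, and we make no claim of computational efficiency.

\medskip\noindent\textbf{Line 6.} Phased elimination usually takes a fractional design from the Kiefer--Wolfowitz theorem, bounds its support, and rounds it. Maximizing the determinant directly over the plays removes these three steps and the additive cost of rounding.

\medskip\noindent\textbf{Lines 7 and 8.} The plays of a phase are fixed before its noise is seen, so a scalar concentration inequality controls the estimate. The empirically best candidate always survives, so $\cA_k$ is never empty.

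\section{Regret Bound for Structured Bandits}\label{sec:results}

In the next two theorems $C$ is an absolute constant.

\begin{theo}[Problem Independent Regret Bound]\label{th:indep}
For any $\gamma>0$, with probability at least $1-e^{-\gamma^2}$, Algorithm~\ref{alg} satisfies
\[
R_T\le C(1+B)\big(W\sqrt{\log T}+\gamma\big)\sqrt{pT}.
\]
In particular, the choice $W=\psi(E_r)w(\Omega_R)$ gives
\[
R_T\le 2C(1+B)\,\psi(E_r)\big(w(\Omega_R)+\gamma\,\phi(\Omega_R)\big)\sqrt{pT\log T}.
\]
\end{theo}

\begin{theo}[Problem Dependent Regret Bound]\label{th:dep}
If $\Delta>0$, then on the same event
\[
R_T\le C^2(1+B)^2\big(W\sqrt{\log T}+\gamma\big)^2p/\Delta.
\]
In particular, the choice $W=\psi(E_r)w(\Omega_R)$ gives
\[
R_T\le 4C^2(1+B)^2\,\psi^2(E_r)\big(w(\Omega_R)+\gamma\,\phi(\Omega_R)\big)^2\,p\log T/\Delta.
\]
\end{theo}

In~\cite{jsb}, the factors $B$ and $\phi(\Omega_R)$ enter through the confidence radius and are then absorbed in the $O(\cdot)$. With the same convention, Theorems~\ref{th:indep} and~\ref{th:dep} imply \eqref{eq:jsb1} and \eqref{eq:jsb2}. They also dispense with the burn-in condition on $T$ and with one of the two terms in the failure probability of~\cite{jsb}.

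The change of algorithm is necessary. The algorithm of~\cite{jsb} begins with $n$ uniformly random rounds. In each later round it builds an ellipsoid $C_t$ around a norm regularized estimate, and then computes and plays
\begin{equation}\label{eq:perturb}
(x',\theta')\in\argmin_{x\in\cX,\ \theta\in C_t\cap S^{p-1}}\ip{x}{\theta},\qquad
x_{t+1}\sim\mathrm{Uniform}\Big(\cX\cap\big(x'+\tfrac12\|x'\|_2\,\ball\big)\Big).
\end{equation}

\begin{theo}[Linear Regret of the Perturbed Algorithm]\label{th:linear}
Suppose that the origin is interior to $\cX$. There is $a>0$, depending only on $\cX$ and $\theta^*$, with the following property. For any $T>n$ and any rule for building the sets $C_t$ from the past, the probability that \eqref{eq:perturb} is defined in all rounds $n+1,\dots,T$ and yields $R_T\le a(T-n)/4$ is at most $e^{-(T-n)/8}$.
\end{theo}

Appendix~\ref{app:linear} proves this and deduces that \cite[Theorems 1 and 2]{jsb} fail as printed.

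\subsection{Examples}

We apply Theorem~\ref{th:indep} with the standard values of $\psi(E_r)$ and $w(\Omega_R)$ listed in \cite[Section 4.1]{jsb}, keeping $B$ and $\gamma$ fixed. In each case $\phi(\Omega_R)=1$.

\begin{exm}[Unstructured]
For the Euclidean norm we may take $W=\sqrt p$, and $R_T=O(p\sqrt{T\log T})$.
\end{exm}

\begin{exm}[Sparse]
For the $L_1$ norm and $s$ non-zero entries, $W=O(\sqrt{s\log(2p)})$, and $R_T=O(\sqrt{s\log(2p)\,pT\log T})$.
\end{exm}

\begin{exm}[Group Sparse]
Partition the coordinates into $G$ groups of size at most $m$, of which $s$ are active. For the $L_{(1,2)}$ norm, $W=O(\sqrt{s(m+\log G)})$, and $R_T=O(\sqrt{s(m+\log G)\,pT\log T})$.
\end{exm}

\begin{exm}[Low-Rank]
For the nuclear norm and a $d_1\times d_2$ matrix of rank $r$, $W=O(\sqrt{r(d_1+d_2)})$, and $R_T=O(\sqrt{r(d_1+d_2)\,d_1d_2\,T\log T})$. Here the ambient dimension is $p=d_1d_2$; the corresponding example in~\cite{jsb} substitutes the number of columns for it.
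\end{exm}

\section{Overview of the Analysis}\label{sec:analysis}

Two results make up the analysis. The first is geometric and is proved in Appendix~\ref{app:net}. Its constant $c_S$ is the absolute constant of Sudakov's inequality.

\begin{theo}\label{th:net}
The set $\Theta_W$ has a $T^{-1/2}$-net $\cN$ with $\log|\cN|\le64\,c_SW^2\log T$.
\end{theo}

The second does not involve the norm and is proved in Appendix~\ref{app:alg}.

\begin{theo}\label{th:round}
With probability at least $1-e^{-\gamma^2}$, Algorithm~\ref{alg} satisfies $r_t\le14\beta\sqrt{p/t}$ for all $t\le T$.
\end{theo}

\begin{proof}[Proof of Theorems~\ref{th:indep} and~\ref{th:dep}]
Work on the event of Theorem~\ref{th:round}. Since $\sum_{1\le t\le s}t^{-1/2}\le2\sqrt s$ for every real $s>0$,
\[
R_T\le28\beta\sqrt{pT}.
\]
Only extreme points are played, so each $r_t$ is either $0$ or at least $\Delta$. If $\Delta>0$, it follows that $r_t=0$ for all $t>t_0=(14\beta)^2p/\Delta^2$, and therefore
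\[
R_T\le28\beta\sqrt{pt_0}\le(28\beta)^2p/\Delta.
\]
Since $W\ge(2\pi)^{-1/2}$ and $T\ge2$, Theorem~\ref{th:net} gives $28\beta\le C(1+B)(W\sqrt{\log T}+\gamma)$ for an absolute constant $C$. This proves the first bound in each theorem. The second follows because $\gamma\le2\gamma\,\psi(E_r)\phi(\Omega_R)\sqrt{\log T}$ by Lemma~\ref{lem:width}.
\end{proof}

\section{Conclusions}\label{sec:conc}

The regret rates stated by Johnson, Sivakumar and Banerjee are attainable for every norm, although their algorithm does not attain them. The norm is needed only for counting: narrow descent cones force a small net of parameters, and hence a short list of decisions. Ridge regression and elimination then suffice. Our argument does not address when the same rates can be attained in polynomial time.

\appendix
\bigskip\noindent{\LARGE\textbf{Appendix}}

\section{Definitions and Background}

We use two classical inequalities. A set is $\delta$-separated if its distinct points are at Euclidean distance at least $\delta$.

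\begin{lemm}[Sudakov; see {\cite[Theorem 13.4]{blm}}]\label{lem:sudakov}
There is an absolute constant $c_S$ such that every non-empty finite $\delta$-separated set $F\subset\R^p$ satisfies $\log|F|\le c_S\,w(F)^2/\delta^2$.
\end{lemm}

\begin{lemm}[Azuma--Hoeffding]\label{lem:azuma}
Let $B,\sigma,L>0$. Let $\xi_1,\dots,\xi_n$ be adapted to a filtration $(G_i)$, with $\E[e^{\lambda\xi_i}\mid G_{i-1}]\le e^{\lambda^2B^2/2}$ for all $\lambda\in\R$. For fixed numbers $c_i$ with $\sum_ic_i^2\le\sigma^2$,
\[
P\Big(\sum_ic_i\xi_i\ge B\sigma\sqrt{2L}\Big)\le e^{-L}.
\]
The hypothesis holds if, given $G_{i-1}$, the variable $\xi_i$ has mean zero and lies in an interval of length $2B$.
\end{lemm}

\section{Covering Bound}\label{app:net}

\begin{proof}[Proof of Theorem~\ref{th:net}]
Let $d>0$, let $S\subseteq\Theta_W$ be non-empty with diameter at most $d$, and let $F\subseteq S$ be non-empty, finite and $d/4$-separated. Choose $\theta_0\in F$ \emph{with the largest value of $R$}. For each $\theta\in F$, the vector $u=(\theta-\theta_0)/d$ satisfies $\|u\|_2\le1$ and $R(\theta_0+du)=R(\theta)\le R(\theta_0)$. Thus
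\[
(F-\theta_0)/d\ \subseteq\ K(\theta_0).
\]
The left side is $1/4$-separated and the right side has width at most $W$. Lemma~\ref{lem:sudakov} gives $|F|\le N:=\exp(16c_SW^2)$.

Now take such an $F$ of largest cardinality. Every point of $S$ is within $d/4$ of $F$, so $S$ is a union of at most $N$ sets of diameter at most $d/2$.

Start from $\Theta_W$, which has diameter at most $2$, and apply this step $j=\lceil1+\frac12\log_2T\rceil\le4\log T$ times. Then $\Theta_W$ is a union of at most $N^j$ non-empty sets of diameter at most $2^{1-j}\le T^{-1/2}$. One point from each set gives the net.
\end{proof}

\section{Algorithm}\label{app:alg}

\begin{lemm}\label{lem:design}
Let $\cA\subset\R^p$ be finite and let $n\ge2p$. If $z_1,\dots,z_n\in\cA$ maximize the determinant of $D=I+\sum_{i=1}^nz_iz_i^\top$, then $x^\top D^{-1}x\le2p/n$ for every $x\in\cA$.
\end{lemm}
\begin{proof}
Put $z_0=x$, $M=D+z_0z_0^\top$ and $h_i=z_i^\top M^{-1}z_i$ for $0\le i\le n$. Then
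\[
\sum_{i=0}^nh_i=\trace(I-M^{-1})\le p,\qquad \det(M-z_iz_i^\top)=(1-h_i)\det M.
\]
By the choice of $z_1,\dots,z_n$, the determinant on the right is largest at $i=0$. So $h_0$ is the smallest of the $h_i$, and $h_0\le p/(n+1)\le1/2$. By the Sherman--Morrison formula, $x^\top D^{-1}x=h_0/(1-h_0)\le2p/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:round}]
\emph{Estimation.} Consider a phase $k$ that ends by round $T$, and condition on the history at its start. This fixes $\cA_k$ and $z_1,\dots,z_{n_k}$. Let $\xi_i$ be the noise in $y_i$. For $x\in\cA_k$ and $v=D_k^{-1}x$,
\[
\ip{x}{\hat\theta_k-\theta^*}=\sum_i\ip{v}{z_i}\,\xi_i-\ip{v}{\theta^*},
\qquad
\sum_i\ip{v}{z_i}^2+\|v\|_2^2=x^\top D_k^{-1}x\le\frac{2p}{n_k},
\]
where the inequality is Lemma~\ref{lem:design}. Put $\sigma=\sqrt{2p/n_k}$. Then $|\ip{v}{\theta^*}|\le\sigma$. By Lemma~\ref{lem:azuma}, the noise sum exceeds $B\sigma\sqrt{2L}$ in absolute value with probability at most $2e^{-L}=e^{-\gamma^2}/(T|\cN|)$. There are at most $T$ phases, each with at most $|\cN|$ candidates. So with probability at least $1-e^{-\gamma^2}$,
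\begin{equation}\label{eq:good}
|\ip{x}{\hat\theta_k-\theta^*}|\le\varepsilon_k\qquad\text{for every completed phase $k$ and every $x\in\cA_k$.}
\end{equation}
Assume \eqref{eq:good} from now on.

\emph{Elimination.} Let $a^*$ minimize $\ip{x}{\theta^*}$ over $\cA_1$. If $a^*\in\cA_k$ and phase $k$ is completed, then \eqref{eq:good} gives $\ip{a^*-x'}{\hat\theta_k}\le2\varepsilon_k$ for all $x'\in\cA_k$. So $a^*$ is never eliminated. Hence every $x\in\cA_{k+1}$ satisfies
\[
\ip{x-a^*}{\theta^*}\le\ip{x-a^*}{\hat\theta_k}+2\varepsilon_k\le4\varepsilon_k=8\beta\,2^{-(k+1)/2}.
\]
For $x\in\cA_1$ we have directly $\ip{x-a^*}{\theta^*}\le2\le8\beta\,2^{-1/2}$. A round $t$ in phase $k$ has $x_t\in\cA_k$ and $t\le2^{k+1}p$, so
\begin{equation}\label{eq:elim}
\ip{x_t-a^*}{\theta^*}\le8\beta\,2^{-k/2}\le12\beta\sqrt{p/t}.
\end{equation}

\emph{Approximation.} Since $\theta^*\in\Theta_W$, some $\theta\in\cN$ has $\|\theta-\theta^*\|_2\le T^{-1/2}$. Using $x(\theta)\in\cA_1$ and $\ip{x(\theta)-x^*}{\theta}\le0$,
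\[
\ip{a^*-x^*}{\theta^*}\le\ip{x(\theta)-x^*}{\theta^*}\le\ip{x(\theta)-x^*}{\theta^*-\theta}\le2T^{-1/2}\le2\beta\sqrt{p/t}.
\]
Adding this to \eqref{eq:elim} proves the theorem.
\end{proof}

\section{Linear Regret of the Perturbed Algorithm}\label{app:linear}

This appendix is not used in the proofs of Theorems~\ref{th:indep} and~\ref{th:dep}.

\begin{proof}[Proof of Theorem~\ref{th:linear}]
In a round where $C_t\cap S^{p-1}$ is empty, replace it by $S^{p-1}$. This does not affect the runs on which \eqref{eq:perturb} is always defined.

Choose $0<\rho\le1$ with $\rho\ball\subseteq\cX$. Since $-\rho\theta'\in\cX$, we have $\ip{x'}{\theta'}\le-\rho$, and so $\|x'\|_2\ge\rho$. The set $\cX$ is convex with diameter at most $2$. The sampling region in \eqref{eq:perturb} therefore contains $x'+\frac\rho4(\cX-x')$, and its volume is at least $V=(\rho/4)^p\vol(\cX)$.

Choose $a>0$ so small that the slice $\{x\in\cX:\ip{x-x^*}{\theta^*}\le a\}$ has volume at most $V/2$. In each of the last $m=T-n$ rounds, $r_t>a$ then holds with conditional probability at least $1/2$. Apply Lemma~\ref{lem:azuma} to the conditionally centered indicators of these events, with $c_i=-1$, $B=1/2$, $\sigma=\sqrt m$ and $L=m/8$. With probability at least $1-e^{-m/8}$, more than $m/4$ of the events occur, and then $R_T>am/4$.
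\end{proof}

\noindent\textbf{Consequence for the printed theorems.}
Let $p\ge2$, let $\cX$ be the unit $L_1$ ball, and let $\theta^*=e_1$, so that $\Delta=1$. Take any norm $R$. In~\cite{jsb}, the bounds \eqref{eq:jsb1} and \eqref{eq:jsb2} are asserted for all $\epsilon,\gamma>0$ with probability at least
\[
1-c_1e^{-w^2(A)\epsilon^2}-c_2e^{-\gamma^2},
\]
where $A=\mathrm{cone}(E_r)\cap S^{p-1}$ and $n=c'w^2(A)(\epsilon^2+\log T)$. The set $E_r$ has non-empty interior, so $w(A)>0$. Fix $\epsilon$ and $\gamma$ so that the asserted probability exceeds $1/2$, and let $T\to\infty$. Since $n=O(\log T)$, Theorem~\ref{th:linear} contradicts both bounds, even if the constants may depend on $p$, $\cX$, $R$ and $\theta^*$.

The argument in \cite[Appendix C]{jsb} proves an optimism inequality for $\widetilde\theta=\theta'-x'/\|x'\|_2$. The regret analysis also needs $\widetilde\theta\in C_t$. This point is at distance $1$ from $\theta'$, and its membership in $C_t$ is not proved.

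\medskip\noindent\textbf{Two obstacles to a smaller repair.}
Take $p\ge2$ and $R=\|\cdot\|_2$.

First, the analysis of~\cite{jsb} relies on the restricted eigenvalue condition $\frac1T\sum_t\ip{x_t}{u}^2\ge\kappa\|u\|_2^2$ for $u\in E_r$, with constant $\kappa>0$. On $\cX=\ball$ this condition itself forces linear regret, for any algorithm. Indeed, a unit vector $u\perp\theta^*$ lies in $E_r$ because $\sqrt2\le3/2$, and
\[
\ip{x_t}{u}^2\le1-\ip{x_t}{\theta^*}^2\le2\big(1+\ip{x_t}{\theta^*}\big)=2r_t.
\]
Hence $R_T\ge\kappa T/2$.

Second, deleting the perturbation does not give \eqref{eq:jsb1} with constants independent of $\cX$. The estimate of~\cite{jsb} minimizes the mean squared error plus $\lambda_tR(\theta)$, where $\lambda_t\ge c/\sqrt t$ for a constant $c>0$. For large $T$, take $\cX=\rho\ball$ with $\rho^2=c/(4\sqrt T)$, no noise, and $\theta^*=\pm e_1$. The gradient of the mean squared error at $0$ has norm at most $2\rho^2<\lambda_t$, so every estimate up to round $T$ equals $0$. A rule that uses the losses only through these estimates therefore has the same law of play under both signs. For any sequence of plays, the regrets under the two signs sum to $2\rho T$. So under one of the signs, $R_T\ge\rho T=\frac12\sqrt c\,T^{3/4}$ with probability at least $1/2$.

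\end{document}
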